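# The Kurtosis-Sign Contrast for ICA When the Signs Are Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phlypo, Zarzoso, Comon, D'Asseler and Lemahieu proved that a signed sum of output kurtoses is a contrast for ICA when the signs agree with those of the sources. We remove this hypothesis, for global maximizers in the real, noiseless, prewhitened model. Let $\tau$ be the largest kurtosis modulus among the sources whose sign is wrongly declared. Every maximizer extracts exactly each source with kurtosis modulus above $\tau$. If the $p$-th and $(p+1)$-th largest kurtoses differ, $p$ being the declared number of positive signs, every maximizer is also block diagonal. Under the same gap condition, with $m$ sign errors, the threshold for the sources whose sign was declared too often is of order $\tau/m$, and this order is optimal. Finally, we give a necessary and sufficient condition for an arbitrary linear combination of output kurtoses to be a contrast.

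**Key words:** contrast, blind source separation, kurtosis sign, mismatched prior, source extraction

## 1 Introduction

Independent Component Analysis (ICA) recovers independent sources from a linear mixture. We consider $n$ real sources $s_j$ of zero mean, unit variance and finite fourth moment, observed without noise. After prewhitening, the separator output is

$$\boldsymbol y=\boldsymbol Q\boldsymbol s,\qquad \boldsymbol Q\in O(n).$$

Source $j$ is *extracted* at output $i$ if $|Q_{ij}|=1$. A criterion is a *contrast* for the given sources if all its global maximizers are signed permutations.

The sum of the squared output kurtoses is a contrast when at most one kurtosis vanishes [4]. Criteria that are linear in the kurtoses are simpler, but they use prior information. Sources with a common kurtosis sign are treated in [5]. Phlypo et al. [1] (see also [2]) add the kurtoses of $p$ outputs and subtract those of the others. They prove that if exactly $p$ sources have positive kurtosis and the rest have negative kurtosis, the maximizers are the signed permutations with two diagonal blocks. Zarzoso, Comon and Phlypo [3] allow arbitrary weights with the correct signs. A related result is the one-bit-matching theorem of Liu, Chiu and Xu [6].

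Less is known when the prior is wrong. Appendix B of [1] treats two sources. The conclusion of [1] asserts that the source of highest or lowest kurtosis can be extracted whatever the signs, but gives no proof for $n>2$. Xu [7] states results on partial separation under a partial matching of signs. For the criterion of [1], however, any such result must involve the kurtosis moduli, since a correctly declared source can be lost (Section 2.2).

This paper extends the theorem of [1] to every $p$ and every list of kurtoses (Proposition 1). Under a gap condition, it determines up to an absolute constant how strong the correctly declared sources must be (Proposition 2). It also replaces the sufficient condition of [3] by a necessary and sufficient one (Proposition 3). The proofs are in Appendices A to C.

## 2 Methods

### 2.1 The Criterion with an Arbitrary Prior

Number the sources so that their kurtoses (fourth cumulants) satisfy $\kappa_1\ge\dots\ge\kappa_n$. Zeros and ties are allowed. Output $i$ has kurtosis $T_i=\sum_jQ_{ij}^4\kappa_j$.

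Choose any $p\in\{0,\dots,n\}$, and put $\varepsilon_i=1$ for $i\le p$ and $\varepsilon_i=-1$ for $i>p$. The criterion of [1] is

$$\Psi_p(\boldsymbol Q)=\sum_i\varepsilon_iT_i=\sum_j\kappa_j\sigma_j(\boldsymbol Q),\qquad \sigma_j(\boldsymbol Q)=\sum_i\varepsilon_iQ_{ij}^4. \tag{1}$$

We have $|\sigma_j|\le1$. Moreover, $\sigma_j=\pm1$ exactly when source $j$ is extracted at an output with $\varepsilon_i=\pm1$.

The error in the prior is described by

$$J=\{j:\varepsilon_j\kappa_j\le0\},\qquad m=|J|,\qquad \tau=\max_{j\in J}|\kappa_j|, \tag{2}$$

with $\tau=0$ if $J$ is empty. If $\tau>0$, then $p$ is either too small ($\kappa_{p+1}>0$) or too large ($\kappa_p<0$). Changing all signs and reversing the order exchanges these two cases.

We also consider arbitrary weights $a_1\ge\dots\ge a_n$ and write

$$\Psi_{\boldsymbol a}(\boldsymbol Q)=\sum_ia_iT_i,\qquad d_i=a_i\kappa_i.$$

Throughout, "maximizer" means global maximizer on $O(n)$.

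### 2.2 Givens Rotations

Plane rotations give two necessary conditions.

**Rotating the identity.** Let $\boldsymbol G$ be the rotation by $\theta$ in the coordinates $i,j$, and put $x=\sin^2\theta$. Then

$$\Psi_{\boldsymbol a}(\boldsymbol G)-\Psi_{\boldsymbol a}(\boldsymbol I)=-2(d_i+d_j)\,x(1-x)-(a_i-a_j)(\kappa_i-\kappa_j)\,x^2. \tag{3}$$

For example, take $n=2$, $p=0$ and $(\kappa_1,\kappa_2)=(1,-\frac12)$. The maximum is at $x=\frac12$, so source 2 is lost although its sign is correctly declared.

**Rotating an extracted source.** If $\boldsymbol Q$ extracts source $j$, then column $j$ and any other column $l$ have disjoint supports. Rotating these two columns changes $\Psi_p$ by $-2(\kappa_j\sigma_j+\kappa_l\sigma_l)\theta^2+O(\theta^4)$. At a maximizer that extracts source $j$, we therefore have

$$\kappa_j\sigma_j+\kappa_l\sigma_l\ge0\qquad(l\ne j). \tag{4}$$

### 2.3 Rounding a Maximizer

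The proof in [1] bounds $\Psi_p$ by $\sum_j|\kappa_j|$. This bound is not attained when $\tau>0$, and an explicit replacement is out of reach. For instance, if $p=0$ and all $\kappa_j=1$, the maximum equals $-1$ exactly when a Hadamard matrix of order $n$ exists.

We therefore work without the value of the maximum. We turn an arbitrary maximizer into one that extracts the strongest source, remove that source, and repeat. The deformation follows a plane rotation attached to one entry of $\boldsymbol Q$. Jin [8] uses the second derivative along this rotation to classify the local maxima of $\sum Q_{ij}^4$, a classification first obtained by Boumal [9]. Here the coefficients have both signs, and we follow the rotation until the entry equals 1.

## 3 Results

**Extraction under any prior.**

**Proposition 1.** *For any kurtoses and any $p$, let $\boldsymbol Q$ maximize $\Psi_p$.*

*(a) Every source $j$ with $|\kappa_j|>\tau$ is extracted, at an output $i$ with $\varepsilon_i=\varepsilon_j$.*

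*(b) If $0<p<n$ and $\kappa_p>\kappa_{p+1}$, then $\boldsymbol Q$ is block diagonal with blocks of orders $p$ and $n-p$. At least one of the blocks is a signed permutation.*

When $J$ is empty, part (a) gives Propositions 1 and 2 of [1]. Part (b) shows that the block structure depends only on a gap between two kurtoses. The gap condition cannot be dropped, since $\Psi_1$ is constant when $n=2$ and $\kappa_1=\kappa_2$. Taking $p=1$ or $p=n-1$ proves the assertion in the conclusion of [1].

**Corollary.** *Let $n\ge2$, with arbitrary kurtosis signs. If $\kappa_1>\kappa_2$, every maximizer of $\Psi_1$ has $y_1=\pm s_1$. If $\kappa_{n-1}>\kappa_n$, every maximizer of $\Psi_{n-1}$ has $y_n=\pm s_n$.*

**Influence of the number of errors.** By symmetry it suffices to consider $p$ too small. Then $\tau=\kappa_{p+1}$ and $J=\{j>p:\kappa_j\ge0\}$.

**Proposition 2.** *Suppose that $p<n$ and $\kappa_{p+1}>0$. If $p\ge1$, suppose also that $\kappa_p>\kappa_{p+1}$. Let $\boldsymbol Q$ maximize $\Psi_p$.*

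*(a) $\boldsymbol Q$ extracts the sources $1,\dots,p$ and every source with*
$$\kappa_j<-\tau\min(1,\,225/m).$$

*(b) If $\boldsymbol Q$ extracts all the sources of negative kurtosis, each of them satisfies $\kappa_j\le-\tau/m$.*

*(c) If $m\ge2$, then $\boldsymbol Q$ extracts no source in $J$.*

The thresholds in (a) and (b) coincide for $m=1$. For every $m$ they differ by a factor of at most 225.

**Arbitrary weights.**

**Proposition 3.** *Let $n\ge2$. The criterion $\Psi_{\boldsymbol a}$ is a contrast if and only if every pair $i<j$ satisfies*

$$d_i+d_j>0,\qquad\text{or}\qquad d_i+d_j=0\ \text{ with }\ a_i\ne a_j\ \text{ and }\ \kappa_i\ne\kappa_j. \tag{5}$$

*Its maximizers are then the signed permutations at which it takes the value $\sum_id_i$.*

## 4 Discussion

By (3), Proposition 3 says that a linear kurtosis criterion is a contrast exactly when each of its two-source restrictions is one. The two-source case is elementary; see [1, 3] for analyses of it. With equal weights, the strict inequality in (5) is the pairwise condition familiar from the stability analysis of Cardoso and Laheld [10]. Proposition 3 shows that pairwise conditions decide the global problem for all $n$ and all weights. In particular, the hypothesis $d_i>0$ of [3] may fail at one index.

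Propositions 1 and 2 describe what remains when $\Psi_p$ is no longer a contrast. The sources above the threshold are recovered with no residual interference, although other outputs stay mixed. For fixed $\tau$, the threshold in Proposition 2 tends to zero as the number of errors grows. The proof reflects this: the cost of extracting one source can be spread over the $m$ wrongly declared ones.

The results concern exact cumulants and global maximizers. They do not establish convergence of the pairwise sweeps of [1]. The constant 225 has not been optimized, and it improves on Proposition 1 only for $m>225$.

## 5 Conclusion

The criterion of [1] retains an exact extraction guarantee under any sign prior: each maximizer extracts all sources stronger than the strongest wrongly declared one. Under a gap condition, the threshold for the sources whose sign was declared too often has order $\tau/m$. Complete separation by any linear kurtosis criterion is characterized by (5). The best constant in Proposition 2(a) for $m\ge2$ remains to be found.

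## Appendix A. Proof of extraction under any prior

In the lemmas, $\Psi(Q)=\sum_{k,l}\varepsilon_k\kappa_lQ_{kl}^4$, with signs $\varepsilon_k=\pm1$ and real numbers $\kappa_l$ in any order. Row $k$ is called *positive* if $\varepsilon_k=1$.

**The pivot curve.** Let $Q$ be a maximizer. Choose an entry $(i,j)$, the *pivot*, in a positive row and with modulus $q<1$. Changing the sign of column $j$ if necessary, and displaying row $i$ and column $j$ first, write

$$Q=\begin{pmatrix}q&t\,r^T\\ t\,c&D\end{pmatrix},\qquad t=\sqrt{1-q^2},\qquad \|c\|=\|r\|=1. \tag{6}$$

The entries of $c$, $r$ and $D$ keep their original indices $k\ne i$ and $l\ne j$.

Orthogonality gives $Dr=-qc$ and $D^Tc=-qr$. Hence $X=D+qcr^T$ satisfies

$$Xr=0,\qquad X^Tc=0,\qquad XX^T=I-cc^T,\qquad X^TX=I-rr^T.$$

It follows that

$$Q(z)=\begin{pmatrix}z&\sqrt{1-z^2}\,r^T\\ \sqrt{1-z^2}\,c&X-zcr^T\end{pmatrix}$$

is orthogonal for $-1\le z\le1$. We have $Q(q)=Q$, and $Q(1)$ extracts source $j$ at output $i$.

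Put $\alpha=\sum_k\varepsilon_kc_k^4$ and $\beta=\sum_l\kappa_lr_l^4$. Then

$$f(z):=\Psi(Q(z))=\kappa_jz^4+(1-z^2)^2(\kappa_j\alpha+\beta)+\sum_{k,l}\varepsilon_k\kappa_l(X_{kl}-zc_kr_l)^4.$$

Since $q$ is an interior maximum, $f'(q)=0$. For $g=z^2,z^3,z^4$, the quotient

$$\frac{g(1)-g(q)-(1-q)g'(q)}{(1-q)^2}$$

equals $1$, $1+2q$ and $N:=1+2q+3q^2$, respectively. Therefore

$$\Psi(Q(1))-\Psi(Q)=(1-q)^2\Big[H-(1-\kappa_j)\big(N+(N-2)\alpha\big)\Big], \tag{7}$$

where

$$H=N+(N-2)(\alpha+\beta)+\sum_{k,l}\varepsilon_k\kappa_lc_k^2r_l^2B_{kl}, \tag{8}$$

$$B_{kl}=6X_{kl}^2-4(1+2q)X_{kl}c_kr_l+Nc_k^2r_l^2.$$

As a quadratic form in $X_{kl}$ and $c_kr_l$, the quantity $B_{kl}$ has discriminant $-8(1-q)^2$. Together with $Xr=0$ and $N\le6$, this gives

$$B_{kl}\ge0,\qquad \sum_lB_{kl}=6(1-c_k^2)+Nc_k^2\le6. \tag{9}$$

**Lemma 1.** *If all $|\kappa_l|\le1$ and $q\ge1/3$, then $H\ge0$.*

*Proof.* Let $A=\operatorname{diag}(\varepsilon_kc_k^2)$ and $A'=\operatorname{diag}(\kappa_lr_l^2)$. Expanding (8) gives

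$$H=(N-1)(1+\alpha)(1+\beta)+(1-\alpha)(1-\beta)+6U-4(1+2q)V, \tag{10}$$

where $U=\operatorname{tr}(AXA'X^T)$ and $V=(Ac)^TX(A'r)$.

Put $\Pi=I-cc^T$, $b=\|\Pi A\Pi\|_F$ and $g=\|\Pi Ac\|$. Define $\Pi',b',g'$ in the same way from $r$ and $A'$. Since $X=\Pi X\Pi'$ has operator norm at most 1,

$$|U|\le bb',\qquad |V|\le gg'.$$

Decompose $A$ along $c$ and its orthogonal complement. As $\alpha=c^TAc$, we obtain

$$\alpha^2+2g^2+b^2=\|A\|_F^2\le\sum_kc_k^4,\qquad b^2+g^2=\|\Pi A\|_F^2\le\sum_kc_k^4(1-c_k^2).$$

Moreover,

$$2\sum_kc_k^4(1-c_k^2)=\sum_{k\ne k'}c_k^2c_{k'}^2(c_k^2+c_{k'}^2)\le\sum_{k\ne k'}c_k^2c_{k'}^2=1-\sum_kc_k^4.$$

These three relations give $1-\alpha^2\ge3b^2+4g^2$. Since $|\kappa_l|\le1$, the same argument gives $1-\beta^2\ge3b'^2+4g'^2$.

By the arithmetic–geometric mean and Cauchy–Schwarz inequalities, the sum of the first two terms of (10) is at least

$$2\sqrt{N-1}\,\sqrt{(1-\alpha^2)(1-\beta^2)}\ \ge\ 2\sqrt{N-1}\,(3bb'+4gg').$$

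For $q\ge1/3$ we have $N-1\ge1$ and $4(N-1)-(1+2q)^2=8q^2+4q-1>0$. The last expression in the display is therefore at least $6|U|+4(1+2q)|V|$. ∎

**Lemma 2.** *Suppose that $\kappa_1=1$, that all $|\kappa_l|\le1$, and that some row is positive. Then some maximizer extracts source 1 at a positive row.*

*Proof.* Let $Q$ be a maximizer, and set

$$\xi=\max_{\varepsilon_k=1}|Q_{k1}|,\qquad \eta=\max_{\varepsilon_k=1}\max_l|Q_{kl}|.$$

If $\xi=1$ there is nothing to prove. Otherwise there are three cases.

*Case 1: $1/3\le\xi<1$.* Take the pivot in column 1, with $q=\xi$. By (7) and Lemma 1, $Q(1)$ is a maximizer.

*Case 2: $\xi<1/3$ and $\eta^2\le\max(1/9,2\xi^2)$.* Take the same pivot, so that $1\le N\le2$. Put $\omega=\eta^2/(1-\xi^2)$.

Every $r_l^2$ is at most $\omega$, and so is every $c_k^2$ in a positive row. Hence $\alpha,\beta\le\omega$. By (9), the double sum in (8) is at least $-6\omega$. Thus $H\ge N-8\omega$.

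Since $\xi<1/3$,

$$8\omega\le9\eta^2\le\max(1,18\xi^2)\le1+2\xi+3\xi^2=N.$$

So $H\ge0$, and $Q(1)$ is again a maximizer.

*Case 3: $\xi<1/3$ and $\eta^2>\max(1/9,2\xi^2)$.* The value $\eta$ is attained at an entry $(i,j)$ in a positive row, with $j\ne1$. If $\eta=1$, exchange columns 1 and $j$. This changes $\Psi$ by $(1-\kappa_j)(1-\sigma_1(Q))\ge0$, and we are done.

If $\eta<1$, take $(i,j)$ as pivot. Then $q=\eta>1/3$ and $\alpha\le q^2/(1-q^2)$. Since $N-2=(3q-1)(1+q)\ge0$,

$$(1-q)^2\big(N+(N-2)\alpha\big)\le(1-4q^3+3q^4)+q^2(1-q)(3q-1)=1-q^2.$$

By (7) and Lemma 1, the matrix $Q'=Q(1)$ satisfies

$$\Psi(Q')-\Psi(Q)\ge-(1-\kappa_j)(1-q^2). \tag{11}$$

An exchange of columns recovers this loss. We have $Q'_{i1}=0$, and for $k\ne i$,

$$Q'_{k1}=Q_{k1}-\frac{Q_{kj}Q_{i1}}{1+q}.$$

In a positive row $k\ne i$,

$$\frac{|Q_{kj}|}{1+q}\le\frac{\min(q,\sqrt{1-q^2})}{1+q}\le\sqrt2-1.$$

Indeed, $q/(1+q)$ increases, $\sqrt{1-q^2}/(1+q)$ decreases, and they meet at $q=1/\sqrt2$. Hence $|Q'_{k1}|\le\sqrt2\,\xi$ in every positive row, and so

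$$\sigma_1(Q')\le2\xi^2\le q^2.$$

As $\sigma_j(Q')=1$, exchanging columns 1 and $j$ of $Q'$ increases $\Psi$ by

$$(1-\kappa_j)(1-\sigma_1(Q'))\ge(1-\kappa_j)(1-q^2).$$

By (11), the resulting matrix is a maximizer. It extracts source 1 at row $i$. ∎

**Proof of Proposition 1.** (a) Let $S=\{j:|\kappa_j|>\tau\}$. For $j\in S$, the sign of $\kappa_j$ is $\varepsilon_j$.

Take $j\in S$ with $|\kappa_j|$ largest. Rescale the kurtoses and, if necessary, negate all the $\varepsilon_k$ and all the $\kappa_l$. Lemma 2 then gives a maximizer that extracts source $j$ at a row of sign $\varepsilon_j$. Rows of equal sign are interchangeable, so we may take this to be row $j$.

Delete row and column $j$, and repeat with the other elements of $S$ in decreasing order of $|\kappa_j|$. We obtain

$$\max\Psi_p=\sum_{j\in S}\varepsilon_j\kappa_j+M, \tag{12}$$

where $M$ is the maximum of the problem with the rows and columns in $S$ deleted. In particular, $M$ does not depend on the $\kappa_j$ with $j\in S$.

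The same argument proves (12) when one $\kappa_j$, $j\in S$, is replaced by $\kappa_j+\delta$ with $|\delta|$ small. Let $Q$ be any maximizer of the unperturbed problem. Evaluating the perturbed criterion at $Q$ gives

$$\delta\,\sigma_j(Q)\le\delta\,\varepsilon_j$$

for both signs of $\delta$. Hence $\sigma_j(Q)=\varepsilon_j$, which proves (a).

(b) If $\kappa_p>0$, then $\tau=\max(\kappa_{p+1},0)<\kappa_p$. By (a), the sources $1,\dots,p$ are extracted at the first $p$ outputs. If $\kappa_p\le0$, then $\tau=|\kappa_p|<|\kappa_{p+1}|$, and the last $n-p$ sources are extracted at the last $n-p$ outputs. In both cases, orthogonality forces the off-diagonal blocks to vanish. ∎

## Appendix B. Proof of the threshold for $m$ errors

**Lemma 3.** *Suppose that all rows are positive and that $\kappa_1=1=\max_l\kappa_l$. Let $J$ be a set of $m$ indices such that $-\tau\le\kappa_l\le0$ on $J$ and $\kappa_l\ge0$ outside $J$. If $\tau\le\max(1,m/225)$, some maximizer extracts source 1.*

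*Proof.* Lemma 2 covers $\tau\le1$. We may thus assume $1<\tau\le m/225$, so that $\nu:=m-1\ge225$.

Let $Q$ be a maximizer. Since $\kappa_1$ is the largest coefficient, we may exchange columns so that $\sigma_1\ge\sigma_l$ for all $l$. Take as pivot an entry $(i,1)$ of largest modulus $q$ in column 1. We assume $q<1$, use the notation (6), and derive a contradiction.

*The pivot row and column.* We have $t^2\alpha\le q^2$ and $t^2\beta\le\zeta$, where $\zeta=\max_{l\ne1}Q_{il}^2$. Also

$$\zeta^2\le\max_l\sigma_l=\sigma_1\le q^2\le1-\zeta,$$

so $\zeta\le5/8$. The contribution of the pivot row and column to $\Psi(Q)$ is therefore

$$q^4+t^4(\alpha+\beta)\le q^4+t^2\left(q^2+\tfrac58\right)=1-\tfrac38t^2. \tag{13}$$

*A random orthogonal replacement for $D$.* Choose a unit vector $w$ supported in $J$ such that the restriction of $r$ to $J$ is a multiple of $w$. Let $v$ be uniform on the unit sphere of the $\nu$-dimensional space of vectors supported in $J$ and orthogonal to $w$. Then $v\perp r$, and $u=Dv=Xv$ is a unit vector orthogonal to $c$. Put

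$$\gamma=1-q\le t^2,\qquad W=t(cv^T+ur^T),\qquad \Delta=W-\gamma uv^T,\qquad D'=D+\Delta.$$

We have $D'r=-qc+tu$ and $D'v=tc+qu$. On $\{r,v\}^\perp$, the matrix $D'$ agrees with $X$, which maps this space isometrically onto $\{c,u\}^\perp$. Hence $D'$ is orthogonal.

For $l\notin J$, the entry $\Delta_{kl}=tu_kr_l$ has mean zero. Thus $\mathrm E\,D_{kl}'^4\ge D_{kl}^4$ by convexity, and these columns cause no loss in expectation.

For $l\in J$ we use

$$D_{kl}'^4-D_{kl}^4\le4D_{kl}^3\Delta_{kl}+8D_{kl}^2\Delta_{kl}^2+3\Delta_{kl}^4 \tag{14}$$

and bound the three terms in expectation.

*First-order term.* For $l\in J$,

$$\mathrm E\,\Delta_{kl}=-\frac\gamma\nu\big(D_{kl}-(Dw)_kw_l\big).$$

Since $|D_{kl}|\le1$, it follows that

$$\sum_kD_{kl}^3\,\mathrm E\,\Delta_{kl}\le\frac\gamma\nu\sum_kD_{kl}^2\,|(Dw)_k|\,|w_l|.$$

The matrix $(D_{kl}^2)$ has row and column sums at most 1, hence operator norm at most 1. The nonnegative right-hand sides therefore add up, over $l\in J$, to at most $t^2/\nu$.

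*Moment bounds.* A linear form $\ell$ in $v$ satisfies $\mathrm E\,\ell^2=\max_v\ell^2/\nu$ and $\mathrm E\,\ell^{2h}\le(2h-1)!!\,(\mathrm E\,\ell^2)^h$. By Hölder's inequality,

$$\mathrm E\,\ell_1^2\cdots\ell_h^2\le(2h-1)!!\prod_{e=1}^h\mathrm E\,\ell_e^2. \tag{15}$$

The quantities $u_k$, $v_l$ and $W_{kl}$ are linear forms in $v$. The matrix $W$ has operator norm $t$ and squared Frobenius norm $2t^2$. Consequently,

$$\mathrm E\,u_k^2\le\frac1\nu,\qquad \mathrm E\,v_l^2\le\frac1\nu,\qquad \sum_k\mathrm E\,u_k^2=\sum_l\mathrm E\,v_l^2=1,$$

$$\mathrm E\,W_{kl}^2\le\frac{t^2}\nu\min\big(1,\,2c_k^2+2r_l^2\big),\qquad \sum_{k,l}\mathrm E\,W_{kl}^2=2t^2.$$

*Second- and fourth-order terms.* The matrix $W$ is odd in $v$ and $uv^T$ is even, so terms of odd degree in $W$ have mean zero. By (15) and the bounds above,

$$\sum_{k,l}D_{kl}^2\,\mathrm E\,\Delta_{kl}^2=\sum_{k,l}D_{kl}^2\,\mathrm E\big(W_{kl}^2+\gamma^2u_k^2v_l^2\big)\le\frac{4t^2+3\gamma^2}{\nu}\le\frac{7t^2}\nu,$$

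and

$$\sum_{k,l}\mathrm E\,\Delta_{kl}^4=\sum_{k,l}\mathrm E\big(W_{kl}^4+6\gamma^2W_{kl}^2u_k^2v_l^2+\gamma^4u_k^4v_l^4\big)\le t^2\left(\frac6\nu+\frac{180}{\nu^2}+\frac{105}{\nu^2}\right)\le\frac{8t^2}\nu.$$

*Comparison.* By (14) and $-\tau\le\kappa_l\le0$, the expected loss in the columns of $J$ is at most $(4+56+24)\tau t^2/\nu$. Let $Q'$ have pivot entry 1 and complementary block $D'$. With (13),

$$\mathrm E\,\Psi(Q')-\Psi(Q)\ge t^2\left(\frac38-\frac{84\tau}{m-1}\right).$$

This is positive, because $\tau\le m/225<(m-1)/224$ for $m>225$. This contradicts the maximality of $Q$. ∎

**Proof of Proposition 2.** (a) By Proposition 1(a), the sources $1,\dots,p$ are extracted at the first $p$ outputs. The remaining block of $Q$ maximizes $\sum_{k,l>p}(-\kappa_l)Q_{kl}^4$. In this problem all rows are positive, and the coefficients indexed by $J$ lie in $[-\tau,0]$.

Let $S=\{j:-\kappa_j>\tau\min(1,225/m)\}$. After rescaling, Lemma 3 applies to the largest coefficient in $S$. Deleting the extracted source leaves $J$ unchanged, so the lemma applies successively to all of $S$.

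The maximum of the block problem is thus $\sum_{j\in S}|\kappa_j|$ plus a term independent of these kurtoses. This remains true when they are slightly perturbed. The argument following (12) shows that every maximizer extracts every source in $S$.

(b) If all sources of negative kurtosis are extracted, the columns in $J$ are supported on $m$ rows, each with $\varepsilon_k=-1$. By the Cauchy–Schwarz inequality, $\sigma_{p+1}\le-1/m$. Each source $j$ of negative kurtosis has $\sigma_j=-1$. Now (4), with $l=p+1$, gives $|\kappa_j|\ge\tau/m$.

(c) Suppose that $j\in J$ is extracted. Choose $l\in J\setminus\{j\}$ so that $p+1\in\{j,l\}$. Both columns are supported on rows with $\varepsilon_k=-1$, so $\sigma_j,\sigma_l<0$. Both kurtoses are nonnegative and one is positive. This contradicts (4). ∎

## Appendix C. Proof of the contrast condition for arbitrary weights

**Necessity.** If $\Psi_{\boldsymbol a}$ is a contrast, the rearrangement inequality shows that $I$ is a maximizer. Taking $x$ small in (3) gives $d_i+d_j\ge0$. If $d_i+d_j=0$ and $(a_i-a_j)(\kappa_i-\kappa_j)=0$, every rotation in (3) is a maximizer, which is impossible. This proves (5).

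**Sufficiency.** Put $P_{ij}=Q_{ij}^2$ and $w_{ij}=a_i\kappa_j$. Then $P$ is doubly stochastic and $\Psi_{\boldsymbol a}=\sum w_{ij}P_{ij}^2$. We show that $\Psi_{\boldsymbol a}\le\sum_id_i=\Psi_{\boldsymbol a}(I)$, and that equality forces $P$ to be a permutation matrix.

For $\rho\ge0$, the $x$-derivative of $(xy-\rho)_+$ is $y\mathbf 1_{\{xy>\rho\}}$, which is nondecreasing in $y$. Removing an inversion from a permutation $\pi$ therefore cannot decrease $\sum_i(w_{i\pi(i)}-\rho)_+$. By Birkhoff's theorem, $P$ is a convex combination of permutation matrices, so

$$\sum_{i,j}(w_{ij}-\rho)_+P_{ij}\le\sum_i(d_i-\rho)_+. \tag{16}$$

*Case 1: all $d_i\ge0$.* By (16),

$$\Psi_{\boldsymbol a}\le\sum(w_{ij})_+P_{ij}\le\sum_id_i.$$

Suppose that equality holds. Then $P_{ij}\in\{0,1\}$ wherever $w_{ij}>0$, and (16) is an equality at $\rho=0$. Comparing with (16) for small $\rho>0$ gives

$$\sum_{w_{ij}>0}P_{ij}\ge n-|Z|,\qquad Z=\{i:d_i=0\}.$$

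So $P$ has at least $n-|Z|$ unit entries in positions where $w_{ij}>0$. If $|Z|\le1$, it is a permutation matrix.

If $|Z|\ge2$, condition (5) says that the indices in $Z$ have distinct weights and distinct kurtoses. Hence $|Z|=2$, and there is exactly one zero weight and exactly one zero kurtosis. The $n-2$ unit entries avoid the corresponding row and column.

The remaining $2\times2$ block thus has a single nonzero coefficient $w_{kl}$ and contributes $w_{kl}P_{kl}^2$. Rotating this block gives $P_{kl}$ any value in $[0,1]$, so maximality forces $P_{kl}\in\{0,1\}$. Again $P$ is a permutation matrix.

*Case 2: $d_h<0$ for some $h$.* Transposing $Q$ exchanges the roles of weights and kurtoses. After this exchange, if needed, and a rescaling, we may assume $a_h=-1$ and $\kappa_h=1$. By (5), $d_i\ge1$ for $i\ne h$.

Let $L=\{(i,j):i\ge h\ge j\}$. On $L$ we have $w_{ij}\le-1$, and elsewhere $w_{ij}\le1+(w_{ij}-1)_+$. Using $P_{ij}^2\le P_{ij}$ and (16) with $\rho=1$, we get

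$$\Psi_{\boldsymbol a}\le\sum_{L^c}P_{ij}^2-\sum_LP_{ij}^2+\sum_{i\ne h}(d_i-1)=\sum_id_i-\Gamma, \tag{17}$$

where

$$\Gamma=\mu-2+\sum_{L^c}P_{ij}(1-P_{ij})+\sum_LP_{ij}^2,\qquad \mu=\sum_LP_{ij}.$$

The first $h$ columns have total mass $h$, of which at most $h-1$ lies in the first $h-1$ rows. Hence $\mu\ge1$. If $\mu\ge2$, then $\Gamma>0$.

Suppose that $1\le\mu<2$. Let $x_j$ ($j\le h$) and $y_i$ ($i\ge h$) be the column and row sums of $P$ within $L$. For $j\le h$, the entries of column $j$ outside $L$ add up to $1-x_j$, and each satisfies $1-P_{ij}\ge x_j$. They contribute at least $x_j(1-x_j)$ to $\Gamma$. Likewise, the entries of a row $i\ge h$ outside $L$ contribute at least $y_i(1-y_i)$. These sets of entries are disjoint, so

$$\Gamma\ge3\mu-2-\sum_jx_j^2-\sum_iy_i^2+\sum_LP_{ij}^2=(\mu-1)(2-\mu)+R.$$

Here $R\ge0$ is the sum of $P_{ij}P_{kl}$ over ordered pairs of positions in $L$ with $i\ne k$ and $j\ne l$. Thus $\Gamma\ge0$, and (17) gives the required bound.

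Suppose now that $\Psi_{\boldsymbol a}=\sum_id_i$. Then $\Gamma=0$, $\mu=1$ and $R=0$, so the positive entries in $L$ lie in a single row or a single column. Equality in (17) also shows that $w_{ij}=-1$ at these entries, and that $P_{ij}\in\{0,1\}$ wherever $w_{ij}>1$. There are three possibilities.

- *There is one positive entry in $L$.* It equals 1, so $0=\Gamma=\sum_{L^c}P_{ij}(1-P_{ij})$. Hence $P$ is a permutation matrix.

- *There are two positive entries $(i,j)$ and $(i,j')$ in $L$.* Then $\kappa_j=\kappa_{j'}=1$, so $\kappa_{h-1}=\kappa_h$. Condition (5) forces $d_{h-1}>1$, that is, $a_{h-1}>1$. Thus $w_{kj}>1$ for all $k<h$, and $1-x_j$ is an integer. This is impossible, since $x_j=P_{ij}\in(0,1)$.

- *There are two positive entries $(i,j)$ and $(i',j)$ in $L$.* Then $a_i=a_{i'}=-1$, so $a_{h+1}=a_h$. Condition (5) forces $\kappa_{h+1}<-1$. Thus $w_{il}>1$ for all $l>h$, and $1-y_i$ is an integer. This is impossible, since $y_i=P_{ij}\in(0,1)$.

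Only the first possibility can occur, so every maximizer is a signed permutation. ∎
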